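# Three Stages Are Not Enough for Optimal Worst-Case Group Testing with Many Defectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** In combinatorial group testing, $s$ defective elements among $t$ have to be identified without error. When $t/s$ is large, adaptive algorithms do this with about $\log_2\binom ts$ tests in the worst case. We prove that three stages cannot match them. There are absolute constants $c>0$ and $K$ such that every deterministic 3-stage algorithm needs at least $(1+c)\log_2\binom ts$ tests whenever $s\ge K$ and $t\ge Ks$. More generally, for large $s$ and $t/s$, a constant-factor loss is unavoidable if a fixed fraction of the search is left to the last two stages, even when all earlier tests are fully adaptive. We also show that for every fixed $s\ge3$ non-adaptive algorithms lose a constant factor as $t\to\infty$, which settles the open cases $3\le s\le 10$.

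## I. Introduction

In group testing [1], a set of $t$ elements contains an unknown subset of $s$ defectives. A test is a set of elements, and its outcome is positive exactly when it contains a defective. We study deterministic algorithms that always find the defective set, and we count tests in the worst case. A *$p$-stage* algorithm performs $p$ batches of tests, and each batch may depend only on the outcomes of earlier batches.

Let $N_p(t,s)$ be the smallest worst-case number of tests of a $p$-stage algorithm, and put
$$C_p(s)=\limsup_{t\to\infty}\frac{N_p(t,s)}{\log_2t}.$$
Counting outcomes gives $N_p(t,s)\ge\log_2\binom ts$, so $C_p(s)\ge s$. With unrestricted adaptivity this bound is attained up to $O(s)$ tests [2]. The basic question about multistage algorithms is how many stages are needed to attain it asymptotically.

Vorobyev [3] proved $C_5(3)=3$ and asked for a lower bound stronger than $s$ for some $p>1$. Our main result (Theorem 2) gives such a bound for $p=3$:
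$$N_3(t,s)\ge(1+c)\log_2\binom ts\qquad\text{for all } s\ge K,\ t\ge Ks,$$
where $c>0$ and $K$ are absolute constants. In particular, $C_3(s)\ge(1+c)s$ for $s\ge K$. The bound also covers regimes in which $s$ grows with $t$, such as $s=t^\theta$ with $0<\theta<1$.

Behind this is a statement about algorithms with any number of stages (Theorem 3). For large $s$ and $t/s$, an algorithm that comes close to the counting bound must, on some input, perform almost $\log_2\binom ts$ tests before its last two stages. This becomes false if "two" is replaced by "three" (Proposition 1).

### A. Related work

For non-adaptive algorithms, $C_1(s)=\Omega(s^2/\log s)$ [4]–[6], and $C_1(2)>2$ [7]. It is noted in [3] that known bounds give $C_1(s)>s$ for $s\ge11$, and that the same is expected, but unproved, for $3\le s\le10$. Theorem 1 below proves it.

Two stages already give $C_2(s)=O(s)$ [8], and disjunctive list-decoding codes give $C_2(s)\le(e\ln2+o(1))s$ as $s\to\infty$ [9]. The counting bound is attained for two defectives in four stages [10] and even in two [11], and for three defectives in five stages [3]. To our knowledge, no lower bound on $C_p(s)$ above $s$ has been published for any $p\ge2$.

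The picture changes if a vanishing probability of error is allowed. Then the counting bound is attained in one stage for fixed $s$ [12], and in two stages for $s=t^\theta$ [13, Theorem 5.5]. The closest earlier converse is due to Mézard and Toninelli [14]. They found a constant-factor gap for the average number of tests of error-free two-stage algorithms, in a regime with many independent defectives. Their argument uses this independence, which is lost once the first outcomes are known.

### B. Our approach

As in [3], [10], we view the sets that agree with the outcomes so far as a hypergraph. In a lower bound this hypergraph is chosen by the algorithm, so we use nothing about it except its size.

We answer the tests according to slightly fewer than $s$ defectives and keep the rest in reserve. If the next-to-last stage is nearly optimal, its outcome vector is nearly uniform. We show that half of the reserve can then be placed so that very many elements lie in no negative test. The other half is hidden among these elements, and the last stage faces a non-adaptive problem that is too expensive for it.

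To find the many elements, we hide a random $\eta$-fraction of the negative outcomes. This adds entropy of order $\eta\log(1/\eta)\log(t/s)$ per defective. We then show that the hidden negative tests can be avoided, or made positive by the reserve, at an entropy cost of only $O(\eta\log(t/s))$.

Two tools are borrowed. Planting a random set and resampling it from its posterior distribution comes from proofs of the spread lemma [15], in the form given in [16]. Lemma 5 is a decomposition in the spirit of [17], [18].

### C. Outline

Section II fixes the notation. Section III treats one stage, where resampling appears in its simplest form. Section IV contains the main results, and Section V lists what remains open. The lemmas of Section IV are proved in the Appendix.

## II. Preliminaries

Logarithms are binary, $h$ is the binary entropy function, and $[N]=\{1,\dots,N\}$.

Consider a stage with $N$ tests. The *column* $x(v)\subseteq[N]$ of an element $v$ is the set of tests containing $v$. For a set or tuple $S$ of elements put $x(S)=\bigcup_{v\in S}x(v)$. A set $W\subseteq[N]$ *covers* $v$ if $x(v)\subseteq W$.

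A *history* is a sequence of tests with their outcomes. A set of any size is *consistent* with a history if it meets all its positive tests and none of its negative tests. A consistent set stays consistent when we add an element that lies in no negative test.

### A. Information inequalities

All random variables take finitely many values, and "value" always means a value of positive probability. We write $H$, $I$ and $D$ for entropy, mutual information and relative entropy. For numbers $q,q'$, the symbol $D(q'\|q)$ refers to Bernoulli distributions.

A *copy of $U$ given $W$* is a variable $U'$ drawn with fresh randomness from the conditional distribution of $U$ given $W$. Thus $(U',W)$ is distributed as $(U,W)$. Moreover, given $W$, the copy is independent of all previously defined variables.

We use four standard facts.

- **(F1)** $q'\le2q+D(q'\|q)$. Indeed, the variational formula for relative entropy gives $q'\le D(q'\|q)+\log(1+q)$.
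- **(F2)** If $W$ is a random subset of $A$ with $\mathbb E|W|\le\beta|A|$ and $\beta\le1$, then $H(W)\le\beta|A|\log(e/\beta)$.
- **(F3)** If $U_1,\dots,U_m$ are independent given $T$, then $\sum_iI(U_i;W\mid T)\le I(U_1,\dots,U_m;W\mid T)$.
- **(F4)** If $W,W'$ are independent given $(U,T)$, then $I(U;W,W'\mid T)\le I(U;W\mid T)+I(U;W'\mid T)$.

## III. Lower bound for one stage

**Theorem 1.** *$C_1(s)>s$ for every $s\ge3$.*

*Proof.* Put $g=\lceil s/2\rceil$. We use a variant of the own-subset argument for cover-free families [19].

**Lemma 1.** *Suppose that $N$ non-adaptive tests find $s$ defectives among $t>s$ elements. Let $\mathcal C$ be a set of elements whose columns all have size $w\ge1$, and let $b=\lceil w/g\rceil$. Then $|\mathcal C|\le6g\binom Nb/\binom wb$.*

*Proof.* Choose $v\in\mathcal C$ uniformly and a $b$-subset $W$ of $x(v)$ uniformly. Let $v'$ be a copy of $v$ given $W$. Call a $b$-set *rare* if it lies in the columns of at most two elements of $\mathcal C$. Then $W$ is rare with probability at most
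$$\delta=\frac{2\binom Nb}{|\mathcal C|\binom wb}.$$

Order $x(v)$ at random with $W$ first, and cover it by $g$ consecutive cyclic intervals of length $b$, starting with $W$. Do the same for $x(v')$. This gives $2g-1$ pieces, and each is rare with probability at most $\delta$. If $W$ is not rare, then $v=v'$ with probability at most $1/3$.

Suppose that $\delta<1/(3g)$. Then with positive probability $v\ne v'$ and no piece is rare. In that case the $2g-2\le s-1$ pieces other than $W$ lie in columns of elements other than $v,v'$. Extend these elements to an $(s-1)$-set $F$ that avoids $v$ and $v'$. Both $F\cup\{v\}$ and $F\cup\{v'\}$ have outcome $x(F)\cup W$, a contradiction. Hence $\delta\ge1/(3g)$. ∎

Suppose that $N=(s+o(1))\log t$ tests suffice along a sequence $t\to\infty$. Let $Y$ be the outcome for $s$ independent uniform elements. They are distinct with probability $1-o(1)$, so $H(Y)\ge N-o(N)$. If test $j$ contains a fraction $\phi_j$ of the elements, this gives
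$$\sum_jh\big((1-\phi_j)^s\big)\ge N-o(N).$$
Hence $\phi_j=\omega_s+o(1)$ for all but $o(N)$ tests, where $\omega_s=1-2^{-1/s}$. The average column size is therefore $(\omega_s+o(1))N$.

By Markov's inequality and the pigeonhole principle, at least $t/(N+1)^2$ columns have a common size $w\le(\omega_s+o(1))N$. At most one column is empty, so $w\ge1$. Lemma 1 gives
$$\log t\le\big(f(w/N)+o(1)\big)N,\qquad f(\omega)=h(\omega/g)-\omega h(1/g).$$
We have $f'(\omega)=\frac1g\log\frac{g-\omega}{\omega}-h(1/g)$ and $h(1/g)<\frac1g\log(eg)$. So $f$ increases on $[0,1/4]$, an interval that contains $\omega_s$ in its interior. It follows that $sf(\omega_s)\ge1$.

For $s=3,4,5,6$, however, $sf(\omega_s)$ is less than $0.82$, $0.97$, $0.69$, $0.76$, respectively. For $s\ge7$ we use $f(\omega)\le\frac\omega g\log\frac e\omega$ and $\omega_s\le(\ln2)/s$, which give $sf(\omega_s)\le\frac1g\ln\frac{es}{\ln2}<1$. This contradiction proves the theorem. ∎

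## IV. Lower bound for three stages

**Theorem 2.** *There are absolute constants $c>0$ and $K$ such that*
$$N_3(t,s)\ge(1+c)\log\binom ts$$
*for all $s\ge K$ and $t\ge Ks$. In particular, $C_3(s)\ge(1+c)s$ for $s\ge K$.*

**Theorem 3.** *For every $a\in(0,1)$ there are $c>0$ and $K$ with the following property. Let $s\ge K$ and $t\ge Ks$. Suppose that an algorithm consists of a fully adaptive phase, which uses at most $(1-a)\log\binom ts$ tests on every input, followed by two stages. Then it uses at least $(1+c)\log\binom ts$ tests on some input.*

Put $L=\log\lfloor t/s\rfloor$. Since $sL\le\log\binom ts\le s(L+3)$, it is enough to prove both theorems with $sL$ in place of $\log\binom ts$, for all sufficiently large $s$ and $L$. This changes only the constants.

We first describe the histories that the algorithm has to avoid.

**Definition 1.** Let $0<\varepsilon\le1/10$ and $r=\lfloor\varepsilon s/2\rfloor$. A history is *$\varepsilon$-wide* if it is consistent with some set of at most $s-r$ elements, and at least $s2^{\varepsilon L}/2$ elements lie in none of its negative tests.

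**Lemma 2.** *Let $s$ and $L$ be large in terms of $\varepsilon$. After an $\varepsilon$-wide history, finding the defectives requires*

1. *at least $\varepsilon^2sL/3$ further tests in the worst case, even adaptively;*
2. *more than $2sL$ further tests, if they form a single stage.*

The next lemma produces wide histories. It allows arbitrary dependence between the defectives.

**Lemma 3.** *For every $a\in(0,1]$ there is $\varepsilon_0(a)>0$ such that the following holds when $0<\varepsilon\le\varepsilon_0(a)$ and $k,L$ are large in terms of $a$ and $\varepsilon$. Put $n=kL$. Let $V_1,\dots,V_k$ be disjoint sets of at most $2^L$ elements each, and let $S$ be a random tuple in $V_1\times\dots\times V_k$. Let $V$ be the set of elements that occur in values of $S$. Consider a stage with $N$ tests, and suppose that*
$$H(S)\ge an\qquad\text{and}\qquad H(S)\ge N-4\varepsilon n.$$
*Then there are a value $S^*$ of $S$ and a set $F\subseteq V$ with $|F|\le\varepsilon k$ such that $x(S^*\cup F)$ covers at least $k2^{\varepsilon L}$ elements of $V$.*

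In both proofs below we take $k=\lceil(1-2\varepsilon)s\rceil$ and disjoint sets $V_1,\dots,V_k$ of size $2^L=\lfloor t/s\rfloor$. For $\varepsilon\le1/10$ and large $s$,
$$(1+\varepsilon)sL\le n+4\varepsilon n,\qquad k+\varepsilon k\le s-r. \tag{1}$$

Suppose that all values of $S$ are consistent with some history, and that Lemma 3 applies to the next stage. No element of $V$ lies in a negative test of this history, so $S^*\cup F$ is consistent with it. By (1), *answering the next stage according to $S^*\cup F$ gives an $\varepsilon$-wide history.*

*Proof of Theorem 3.* Let $\varepsilon=\min\{\varepsilon_0(a/2),\,a/4,\,1/10\}$. Suppose that the adaptive phase uses at most $(1-a)sL$ tests and the whole algorithm uses at most $(1+\varepsilon)sL$.

Run the adaptive phase on each of the $2^n$ tuples in $V_1\times\dots\times V_k$. Stop early if the history ceases to be consistent with any $s$-set. This defines a binary decision tree of depth at most $(1-a)sL$.

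By Kraft's inequality, some leaf, of depth $N_0$ say, is reached by at least $2^{n-N_0}$ tuples. Let $S$ be uniform on these tuples. Then
$$H(S)\ge n-N_0\ge(a-2\varepsilon)sL\ge an/2.$$

In particular, $|V|\ge k2^{aL/2}\ge s$. So a value of $S$ extends to a consistent $s$-set, and the phase did not stop early at this leaf. The algorithm now performs a stage with $N\le(1+\varepsilon)sL-N_0$ tests. By (1), $N\le H(S)+4\varepsilon n$.

Lemma 3 therefore gives outcomes for this stage that make the history $\varepsilon$-wide. By Lemma 2, the last stage needs more than $2sL$ tests, a contradiction. ∎

*Proof of Theorem 2.* Let $\varepsilon=\min\{\varepsilon_0(1),1/10\}$ and $a=\varepsilon^2/7$. Let $N$ be the number of tests in the first stage.

If $N\le(1-a)sL$, we apply Theorem 3. If $N>(1+\varepsilon)sL$, there is nothing to prove.

In the remaining case let $S$ be uniform on $V_1\times\dots\times V_k$. Then $H(S)=n\ge N-4\varepsilon n$ by (1). By Lemma 3, some outcome of the first stage is an $\varepsilon$-wide history. By Lemma 2, the total number of tests on some input is at least
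$$(1-a)sL+\varepsilon^2sL/3>(1+a)sL.$$
∎

Theorem 3 does not extend to three final stages.

**Proposition 1.** *There is an absolute constant $a>0$ such that, for every fixed $s$ and $t\to\infty$, some algorithm makes at most $(1-a)s\log t+O(s)$ adaptive tests, then performs three stages, and uses $s\log t+o(\log t)$ tests in total.*

*Proof.* By [8], there is an absolute constant $\beta\ge1$ such that $j$ defectives among $m$ elements can be found in two stages with at most $\beta j\log m$ tests. Let $a=1/(2\beta)$, and split the elements into blocks of size at most $\lceil t^a\rceil$, with at most $\lceil t^{1-a}\rceil$ blocks. Repeated binary search finds the $b\le s$ blocks that contain defectives, using $b(1-a)\log t+O(s)$ tests.

In the first stage, test each of these blocks separately with distinct columns of equal size. This takes $(a+o(1))\log t$ tests per block. For each block, the outcome either identifies its only defective or shows that it contains several.

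The blocks of the second kind contain a known number $j\le2(s-b)$ of defectives. Two more stages find them with at most $2(s-b)\beta a\log t+O_s(1)$ tests. The total is $b\log t+(s-b)\log t+o(\log t)$. ∎

## V. Conclusion

For all sufficiently large $s$, attaining the counting bound in the worst case requires at least four stages, and three stages lose a constant factor. The constant $c$ given by our proof is very small, and $K$ is very large. It would be interesting to find the true asymptotics of $C_3(s)$ and the smallest $s$ with $C_3(s)>s$.

We prove no lower bound for unrestricted algorithms with four or more stages. The main open question is whether, for every fixed $p$, one has $C_p(s)>s$ for all large $s$. By Proposition 1, a proof must use the limited adaptivity of the early stages, which Theorem 3 ignores.

## Appendix: Proofs of Lemmas

### A. Proof of Lemma 2

Extend the consistent set of Definition 1 to a consistent set $S_0$ of exactly $s-r$ elements. Let $U$ be the set of all other elements that lie in no negative test. Then $|U|\ge s2^{\varepsilon L}/4$, and the union of $S_0$ with any $r$-subset of $U$ is a consistent $s$-set.

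The first claim follows from
$$\log\binom{|U|}r\ge r\log(|U|/r)\ge r\varepsilon L\ge\varepsilon^2sL/3.$$

For the second claim we use the usual own-subset argument [6], [19]. Suppose that one stage with at most $2sL$ tests suffices. Delete the tests that meet $S_0$, and add empty tests until there are $N=\lfloor2sL\rfloor$. These tests distinguish all $r$-subsets of $U$. Put $g=\lfloor(r-1)/3\rfloor$ and $b=\lceil N/g^2\rceil$.

Choose $g$ elements of $U$ greedily, each time maximizing the number of new tests. Every other element of $U$ then lies in at most $N/g$ tests that contain none of the chosen ones. Split these tests into $g$ pieces of size at most $b$.

There are at most $(eN/b)^b$ possible pieces. If $b=1$, this number is $O(sL)$. If $b\ge2$, it is at most $(eg^2)^{2N/g^2}\le2^{\varepsilon L/2}$. In both cases $|U|\ge g+2+2(eN/b)^b$.

Hence there are two unchosen elements $v,v'\in U$ all of whose pieces lie in the columns of at least three elements of $U$. For each of their $2g$ pieces, pick such an element different from $v$ and $v'$. Together with the chosen elements, these extend to an $(r-1)$-set $F\subseteq U\setminus\{v,v'\}$ such that $x(F)$ covers both $v$ and $v'$. The sets $F\cup\{v\}$ and $F\cup\{v'\}$ have the same outcome, a contradiction. ∎

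### B. Avoiding a nearly random set of tests

Let $\pi_A$ denote the distribution of the random subset of $A$ that contains each point independently with probability $\rho$. The following lemma is the core of the proof of Lemma 3.

**Lemma 4.** *Let $M\ge1$ and $0<\rho\le\eta\le1/2$. Let $\varepsilon>0$ be small in terms of $M$ and $\eta$, let $k$ be large in terms of $M,\eta,\varepsilon$, and put $d=\lfloor\varepsilon k\rfloor$. Let $Z$ be a random subset of a set $A$ of tests. Let $u$ be a random element with $\Pr(j\in x(u))\le M/k$ for all $j\in A$.*

*Then there are a value $Z^*$ of $Z$ and a set $F$ of at most $d$ values of $u$ such that at least $2^{H(u)-\kappa}$ values $v$ of $u$ satisfy $x(v)\cap Z^*\subseteq x(F)$, where*
$$\kappa=\frac{7\eta M|A|}k+\frac{3\eta D(Z\|\pi_A)}d.$$

In this subsection we replace every column by its intersection with $A$. Put $\mu=M/k$ and $w=\mu|A|$, so that $\mathbb E|x(u)|\le w$. Let $\chi_j$ be the indicator of $j\in x(u)$.

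We first attach to $u$ a *tag* that carries little information. Once the tag is known, a little further information cannot change many of the probabilities $\Pr(\chi_j=1)$ by much.

**Lemma 5.** *There is a random variable $T$, jointly distributed with $u$, such that $I(u;T)\le w\log(e/\mu)/d$, and such that every random variable $W$ jointly distributed with $(u,T)$ satisfies*
$$\sum_{j\in A}I(\chi_j;W\mid T)\le d\,I(u;W\mid T). \tag{2}$$

*Proof.* Choose $T$ to maximize
$$\Phi(T)=\sum_jI(\chi_j;T)-d\,I(u;T).$$
Up to a constant, $\Phi(T)$ is the expectation of a continuous function of the conditional distribution of $u$ given $T$. These distributions lie in a compact simplex. By Carathéodory's theorem, the maximum is attained by a variable with finitely many values.

A constant variable has $\Phi=0$, so $d\,I(u;T)\le\sum_jH(\chi_j)\le w\log(e/\mu)$. By the chain rule, the inequality $\Phi(T,W)\le\Phi(T)$ is exactly (2). ∎

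*Proof of Lemma 4.* Put $m=\lceil d/\eta\rceil$ and $\tau=\sqrt{m\mu}$. Let $(u_1,T_1),\dots,(u_m,T_m)$ be independent pairs distributed as $(u,T)$ and independent of $Z$. Write
$$B=(u_1,\dots,u_m),\qquad \mathbf T=(T_1,\dots,T_m),\qquad Z'=Z\setminus x(B).$$

*Step 1: $Z'$ says little about $u_1$.* Given $B$, the set $Z'$ is empty on $x(B)$ and agrees with $Z$ elsewhere. Therefore
$$I(B;Z'\mid\mathbf T)\le I(B;Z')\le\mathbb E\,D\big((Z'\mid B)\,\|\,\pi_A\big)\le D(Z\|\pi_A)+mw\log\frac1{1-\rho}.$$
Here $(Z'\mid B)$ is the conditional distribution, and the first inequality holds because $\mathbf T$ and $Z'$ are independent given $B$. We have $\log\frac1{1-\rho}\le2\rho$. By (F3) and symmetry,
$$\iota:=I(u_1;Z'\mid\mathbf T)\le\frac{\eta D(Z\|\pi_A)}d+2\eta w. \tag{3}$$

*Step 2: two resamplings.* Let $u'$ be a copy of $u_1$ given $(\mathbf T,Z')$. Then let $B'$ be a copy of $B$ given $(u',Z,\mathbf T)$.

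Since $x(u_1)$ misses $Z'$, so does $x(u')$. Hence $x(u')\cap Z\subseteq x(B)$. The same inclusion holds for the copy $B'$, so
$$x(u')\cap Z\subseteq x(B)\cap x(B'). \tag{4}$$

The set $Z'$ is a function of $(Z,B)$, and $u'$ is independent of $(Z,B)$ given $(\mathbf T,Z')$. Thus
$$I(u';Z\mid\mathbf T)+I(u';B\mid Z,\mathbf T)=\iota. \tag{5}$$
Put $\Sigma=(\mathbf T,Z,B,B')$. By (F4), $I(u';B,B'\mid Z,\mathbf T)\le2I(u';B\mid Z,\mathbf T)$. Together with (5) and Lemma 5, this gives
$$H(u'\mid\Sigma)\ge H(u\mid T)-2\iota\ge H(u)-\frac{w\log(e/\mu)}d-2\iota. \tag{6}$$

Moreover, $B$ and $Z$ are independent given $\mathbf T$. Data processing and (5) therefore give
$$I(B;B'\mid\mathbf T)\le I(B;u',Z\mid\mathbf T)=I(B;u'\mid Z,\mathbf T)\le\iota. \tag{7}$$

*Step 3: the two tuples overlap little.* Put
$$q_{ij}=\Pr(j\in x(u_i)\mid T_i),\qquad q'_{ij}=\Pr(j\in x(u_i)\mid\mathbf T,B').$$
Apply (2) to $(u_i,T_i)$, with $W$ consisting of $B'$ and the other tags. The other tags are independent of $(u_i,T_i)$. Summing over $i$ and using (F3) and (7), we get
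$$\mathbb E\sum_{i,j}D(q'_{ij}\|q_{ij})\le d\sum_iI(u_i;B'\mid\mathbf T)\le d\iota. \tag{8}$$

Define
$$J_1=\{j:q_{1j}>\tau\},\qquad J_2=\Big\{j:\sum_{i\ge2}q_{ij}>\tau\Big\},$$
$$R=J_1\cup\Big(\big(x(B)\cap x(B')\big)\setminus J_2\Big).$$
These sets are functions of $\Sigma$. Markov's inequality gives $\mathbb E|J_1|\le w/\tau$. For $j\notin J_1\cup J_2$, (F1) gives
$$\Pr(j\in x(B)\mid\mathbf T,B')\le\sum_iq'_{ij}\le4\tau+\sum_iD(q'_{ij}\|q_{ij}).$$
Sum this over all such $j$ in $x(B')$, and use (8) and $\mathbb E|x(B')|\le mw$. We obtain
$$\mathbb E|R|\le w/\tau+4\tau mw+d\iota. \tag{9}$$

By (4), $(x(u')\cap Z)\setminus R\subseteq x(u')\cap J_2$. The pair $(u',\mathbf T)$ is distributed as $(u_1,\mathbf T)$, so $u'$ is independent of $J_2$. Also, $\Pr(j\in J_2)\le m\mu/\tau=\tau$ for every $j$. Hence
$$\mathbb E\big|(x(u')\cap Z)\setminus R\big|\le\tau w. \tag{10}$$

*Step 4: choosing $F$.* Let $u'_1,\dots,u'_d$ be conditionally independent copies of $u'$ given $\Sigma$, and put
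$$W=Z\cap\big(x(u'_1)\cup\dots\cup x(u'_d)\big).$$
Given $\Sigma$, the set $W\cap R$ has entropy at most $|R|$. By (10), $\mathbb E|W\setminus R|\le d\tau\mu|A|$, and $d\tau\mu\le1$ for small $\varepsilon$. So (F2) gives
$$H(W\mid\Sigma)\le\mathbb E|R|+d\tau w\log\frac e{d\tau\mu}.$$

By (F3) and symmetry, $I(u'_1;W\mid\Sigma)\le H(W\mid\Sigma)/d$. Combining this with (6) and (9), we get
$$H(u'_1\mid\Sigma,W)\ge H(u)-3\iota-w\left[\frac{\log(e/\mu)}d+\frac1{\tau d}+\frac{4\tau m}d+\tau\log\frac e{d\tau\mu}\right].$$

As $k\to\infty$, the bracket tends to
$$\frac{4\tau_0}\eta+\tau_0\log\frac e{M\varepsilon\tau_0},\qquad\text{where }\tau_0=\sqrt{M\varepsilon/\eta}.$$
This limit tends to $0$ with $\varepsilon$. So our assumptions on $\varepsilon$ and $k$ make the bracket at most $\eta$. By (3), $H(u'_1\mid\Sigma,W)\ge H(u)-\kappa$.

Fix a value of $(\Sigma,W)$ for which the conditional entropy of $u'_1$ is at least this average. It determines a value $Z^*$ of $Z$. Let $F$ be any compatible value of $\{u'_1,\dots,u'_d\}$. At least $2^{H(u)-\kappa}$ values $v$ of $u'_1$ remain possible, and each satisfies $x(v)\cap Z^*\subseteq W\subseteq x(F)$. ∎

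### C. Proof of Lemma 3

Put $M=300/a$, and choose $\eta\le1/2$ such that
$$\frac a{10}\log\frac1\eta\ge14M+20. \tag{11}$$
Let $\varepsilon$ be sufficiently small in terms of $a$ and $\eta$. Put
$$\rho=\frac{\eta}{1+\eta},\qquad d=\lfloor\varepsilon k\rfloor,\qquad \Delta=6\varepsilon n,\qquad Y=x(S).$$

Write $S=(S_1,\dots,S_k)$, and let $\xi$ be uniform on $[k]$ and independent of everything else. The sets $V_i$ are disjoint, so $S_\xi$ determines $\xi$. Hence, for any variable $W$ such that $\xi$ is independent of $(S,W)$,
$$H(S_\xi\mid W)\ge\log k+H(S\mid W)/k. \tag{12}$$

*Step 1: the outcome is nearly uniform.* Suppose that $H(S\mid Y)\ge\varepsilon n$. By (12), some value of $Y$ covers at least $k2^{\varepsilon L}$ elements of $V$, and we may take $F=\emptyset$.

So assume that $H(Y)\ge H(S)-\varepsilon n$. Then
$$N-H(Y)\le5\varepsilon n,\qquad an/2\le N\le2n,\qquad \mathbb E\big|[N]\setminus Y\big|\ge N/3. \tag{13}$$
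The last inequality holds because otherwise $H(Y)\le Nh(1/3)<0.92N$, which contradicts the first two.

*Step 2: bounding the column sizes.* Let $\xi_1,\dots,\xi_d$ be further independent uniform indices. Put $P=(S_{\xi_1},\dots,S_{\xi_d})$ and $Y_0=x(P)$. The indices are independent of $Y$, so $I(Y;P)\le dL\le\varepsilon n$. By (13),
$$N-H(Y\mid P)\le\Delta. \tag{14}$$
Since $Y_0\subseteq Y$, we have $H(Y\mid P)\le N-\mathbb E|Y_0|$. Thus $\mathbb E|Y_0|\le\Delta$.

The expected number of new tests contributed by $S_{\xi_i}$ does not increase with $i$. So $\mathbb E|x(S_\xi)\setminus Y_0|\le\Delta/d\le7L$. In terms of the *loads* $\ell_j=|\{i:j\in x(S_i)\}|$, this says that
$$\mathbb E\sum_{j\notin Y_0}\ell_j\le7n. \tag{15}$$

*Step 3: hiding negative tests.* Form $G\supseteq Y$ by adding each test outside $Y$ independently with probability $\eta$. Call the tests of $G\setminus Y$ *holes*. By (13), the expected number of holes is at least $\eta an/6$. No hole lies in $Y_0$.

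If $Y$ were uniform on all subsets of $[N]$, then given $G$ the set of holes would have distribution $\pi_G$. The left side of (14) is the average relative entropy of $(Y\mid P)$ from the uniform distribution. So the chain rule gives
$$\mathbb E\,D\big((G\setminus Y\mid P,G)\,\|\,\pi_G\big)\le\Delta. \tag{16}$$

We now run an inspection procedure. At the start we know $(P,G)$, and the tests of $G\setminus Y_0$ are *open*. Suppose that some open test $j$ has conditional expected load greater than $M$, given what we know. Then we take the smallest such $j$, learn whether it is a hole, and close it. We repeat this as long as possible.

Let $\mathcal F$ be our final knowledge, $Q$ the set of inspected tests, $A$ the set of tests that remain open, and $Z=A\setminus Y$. Both $A$ and $Y\setminus A$ are determined by $\mathcal F$, and
$$\Pr(j\in x(S_\xi)\mid\mathcal F)=\mathbb E[\ell_j\mid\mathcal F]/k\le M/k\qquad\text{for all }j\in A. \tag{17}$$
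Every inspected test has conditional expected load greater than $M$ when it is chosen. So (15) gives $\mathbb E|Q|\le7n/M$.

For $j\in Q$, let $q_j$ be the conditional probability that $j$ is a hole, just before it is inspected. Apply the chain rule to (16), first along the inspections and then on $A$. This gives
$$\mathbb E\sum_{j\in Q}D(q_j\|\rho)+\mathbb E\,D\big((Z\mid\mathcal F)\,\|\,\pi_A\big)\le\Delta. \tag{18}$$
By (F1), the expected number of inspected holes is at most $2\rho\,\mathbb E|Q|+\Delta\le14\eta n/M+\Delta$. Hence, for small $\varepsilon$,
$$\mathbb E|Z|\ge\frac{\eta an}6-\frac{14\eta an}{300}-\Delta\ge\frac{\eta an}{10}.$$

The set $Z$ is a function of $(S,\mathcal F)$, and $-\log\pi_A(Z)\ge|Z|\log(1/\eta)$. Using (18) again, we get
$$H(S\mid\mathcal F)\ge H(Z\mid\mathcal F)=\mathbb E[-\log\pi_A(Z)]-\mathbb E\,D\big((Z\mid\mathcal F)\,\|\,\pi_A\big)\ge\frac{\eta an}{10}\log\frac1\eta-\Delta.$$
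By (12) and (11),
$$H(S_\xi\mid\mathcal F)\ge\log k+(14M+20)\eta L-6\varepsilon L. \tag{19}$$

*Step 4: removing the holes.* For each value of $\mathcal F$, apply Lemma 4 to the conditional distributions of $Z$ and of $u=S_\xi$. Its hypothesis is (17). Since $|A|\le2n$, inequality (18) shows that the average of $\kappa$ over $\mathcal F$ is at most
$$14M\eta L+3\eta\Delta/d\le(14M+19)\eta L.$$
By (19), some value of $\mathcal F$ satisfies
$$H(u)-\kappa\ge\log k+\eta L-6\varepsilon L\ge\log k+\varepsilon L.$$

Fix this value, take $Z^*$ and $F$ from Lemma 4, and let $S^*$ be a value of $S$ compatible with $\mathcal F$ and $Z=Z^*$. Then $F\subseteq V$ and $|F|\le\varepsilon k$.

Let $v$ be any of the at least $k2^{\varepsilon L}$ elements counted in Lemma 4. We check that $x(S^*\cup F)$ covers $v$.

- The element $v$ occurs in a value of $S$ compatible with $\mathcal F$, and $\mathcal F$ determines $Y\setminus A$. Hence $x(v)\setminus A\subseteq x(S^*)$.
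- We have $A\setminus Z^*\subseteq x(S^*)$, by the definition of $Z$.
- We have $x(v)\cap Z^*\subseteq x(F)$, by Lemma 4.

Therefore $x(v)\subseteq x(S^*\cup F)$, which proves Lemma 3. ∎
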